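\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\K}{\mathrm{K}}
\newcommand{\RPM}[1]{\mathcal{R}_{#1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\sO}{\widetilde{O}}
\newcommand{\Cost}{\mathsf{C}}
\DeclareMathOperator{\RRP}{RowRP}
\DeclareMathOperator{\CRP}{ColRP}
\DeclareMathOperator{\RS}{RowSupp}
\DeclareMathOperator{\CS}{ColSupp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lead}{lead}
\newenvironment{smatrix}{\left[\begin{smallmatrix}}{\end{smallmatrix}\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

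\title{The Rank Profile Matrix:\\ Exact Pivoting Conditions and a Superfast Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank profile matrix records the ranks of all leading sub-matrices of a
matrix. Dumas, Pernet and Sultan gave sufficient conditions for a Gaussian
elimination to reveal it, and so obtain it in $O(mnr^{\omega-2})$ field
operations for an $m\times n$ matrix of rank $r$. We first replace their
conditions by necessary and sufficient ones. Second, we prove that pivoting
along the rank profile matrix increases the displacement rank by at most a
constant factor, however many pivots are eliminated. This leads to a
deterministic algorithm, over any field, that computes the rank profile matrix
and a compact PLUQ decomposition revealing it in
$\sO(\alpha^{\omega-1}(m+n))$ operations, from displacement generators of length
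$\alpha$ of Toeplitz, Hankel, Vandermonde or Cauchy type. Every matrix has such
generators with $\alpha\le 2r$, and for bounded $\alpha$ the cost is
quasi-linear. The ranks of all $mn$ leading sub-matrices are thus found, up to
logarithmic factors, within the best bound known for the rank alone.
\end{abstract}

\section{Introduction}

Over an exact field, Gaussian elimination yields more than the solution of a
linear system. With suitable pivoting it also tells where the linear
dependencies of a matrix first occur, which is the information behind echelon
forms and the Bruhat decomposition.

A row of a matrix $A$ belongs to the \emph{row rank profile} $\RRP(A)$ when it is
not a linear combination of the rows above it. The \emph{column rank profile} is
$\CRP(A)=\RRP(A^T)$. The \emph{rank profile matrix} $\RPM{A}$
of~\cite{DPS15} is a sub-permutation matrix that contains both profiles for
every leading sub-matrix of $A$.

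\paragraph{Rank profiles and pivoting}
The main theorem of Dumas, Pernet and Sultan~\cite[Theorem~2]{DPS15} concerns
one step of an elimination. If the step exhausts a leading sub-matrix, reveals
its rank profile matrix and keeps the other rows and columns in order, then the
computation of $\RPM{A}$ can continue on the Schur complement. For an
$m\times n$ matrix of rank $r$, the fastest eliminations of this kind use
$O(mnr^{\omega-2})$ field operations~\cite{DPS13,JPS13}. A Monte Carlo algorithm
in $(r^\omega+m+n+|A|)^{1+o(1)}$ operations, where $|A|$ counts non-zero entries,
was later derived in~\cite{DPS17} from the work of Storjohann and
Yang~\cite{SY15}. Both bounds are of order $n^\omega$ on an invertible matrix.

\paragraph{Rank profiles and displacement structure}
Many matrices of large rank have a small \emph{displacement rank}
$\alpha$~\cite{KKM79}. Examples are block Toeplitz, block Hankel and Sylvester
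matrices, and the matrices of approximation and interpolation problems. The
recursive elimination of Morf~\cite{Morf80} and Bitmead and
Anderson~\cite{BA80} handles them in quasi-linear time when the leading minors do
not vanish. With random preconditioning~\cite{Kal94} and fast matrix
multiplication it solves any such system in $\sO(\alpha^{\omega-1}(m+n))$
operations~\cite{BJS08,BJMS17}. Khichane and Neiger~\cite{KN26} recently reached
this bound deterministically for systems, the nullspace and the rank.

These algorithms do not give $\RPM{A}$; the purpose of the preconditioning is
precisely to erase it. Pivoted elimination is possible on Cauchy-like matrices,
but costs $O(\alpha n^2)$~\cite{GKO95}, and the usual conversions to Cauchy-like
form do not respect leading sub-matrices. Rank profile information is available
quickly for some special families: scalar Hankel matrices, through continued
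fractions~\cite{BGY80,GL83}, and striped Krylov matrices, for the profile along
the Krylov iterates~\cite{BL00,JNSV16}. For general matrices of displacement rank
$\alpha$ we know of no earlier sub-quadratic algorithm for $\RPM{A}$, even a
randomized one with $\alpha$ constant.

In Sections~\ref{sec:rpm} and~\ref{sec:cond} we determine exactly which
elimination steps reveal the rank profiles or the rank profile matrix
(Theorem~\ref{th:iff}). The pivots need not come from a leading sub-matrix that
they exhaust. Section~\ref{sec:tools} collects the tools for structured matrices.
Arbitrary pivoting destroys a Toeplitz or Hankel structure, but we show in
Section~\ref{sec:struct} that pivoting along $\RPM{A}$ does not
(Theorem~\ref{th:struct}). From this we obtain in Section~\ref{sec:algo} our main
result, Theorem~\ref{th:main}: \emph{the rank profile matrix of a matrix given by
displacement generators of length $\alpha$ can be computed deterministically,
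over any field, in $\sO(\alpha^{\omega-1}(m+n))$ operations.} Since one can always take
$\alpha\le 2r$, this bound never exceeds $O(mnr^{\omega-2})$ by more than
logarithmic factors. For square matrices of full rank it is smaller by a factor
of about $(n/\alpha)^{\omega-1}$; in particular nothing is gained on unstructured
ones. Section~\ref{sec:tri} derives a PLUQ decomposition and all leading
principal minors, and treats Toeplitz-plus-Hankel structure.

Throughout, $\K$ is any field, $\omega>2$ is a feasible exponent for matrix
multiplication, and $\sO$ hides factors polylogarithmic in the dimensions. Costs
count operations in $\K$. Index sets are listed in increasing order, $\I^c$ is the
complement of $\I$, and $A_{\I,\J}$ is the sub-matrix on rows $\I$ and columns
$\J$, with $*$ standing for all indices. The sets of non-zero rows and columns of
$A$ are $\RS(A)$ and $\CS(A)$. Unit vectors are written $e_j$.

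\section{Splitting the rank profile matrix}\label{sec:rpm}

By~\cite[Theorem~1 and Lemma~2]{DPS15}, there is a unique $0/1$ matrix $\RPM{A}$,
with at most one $1$ in each row and column, such that
$\rank (\RPM{A})_{1..i,1..j}=\rank A_{1..i,1..j}$ for all $i,j$. The row and
column supports of a leading sub-matrix of $\RPM{A}$ are the rank profiles of the
same sub-matrix of $A$. The \emph{pivoting matrix} of a decomposition $A=PLUQ$ of
rank $r$ is $P\begin{smatrix}I_r&0\\0&0\end{smatrix}Q$. The decomposition
\emph{reveals} $\RPM{A}$ when this matrix is $\RPM{A}$, and it reveals a rank
profile when this matrix has the corresponding support.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let $L,U$ be invertible. If $L$ is lower triangular then
$\RRP(LAU)=\RRP(A)$. If moreover $U$ is upper triangular then
$\RPM{LAU}=\RPM{A}$.
\item If $B$ and $C$ have disjoint row supports and disjoint column supports,
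then $\RPM{B+C}=\RPM{B}+\RPM{C}$.
\item Inserting zero rows or columns in $A$ inserts them in $\RPM{A}$.
\end{enumerate}
\end{lemma}
\begin{proof}
An invertible lower triangular factor acts invertibly on the first $i$ rows, for
every $i$, and an upper triangular one does so on the first $j$ columns. In the
second item, the ranks of corresponding leading sub-matrices of $B$ and $C$ add
up. The third item is clear.
\end{proof}

Suppose that $T=A_{\I,\J}$ is invertible, and set
\[
X=A_{\I^c,\J}T^{-1},\qquad Y=T^{-1}A_{\I,\J^c},\qquad
C=A_{\I^c,\J^c}-XTY .
\]
Thus $C$ is the Schur complement of $T$. A hat denotes a block put at its own
position in a zero matrix: $\I^c\times\I$ for the $m\times m$ matrix
$\widehat X$, $\J\times\J^c$ for the $n\times n$ matrix $\widehat Y$, and
$\I\times\J$ and $\I^c\times\J^c$ for the $m\times n$ matrices $\widehat T$ and
$\widehat C$. Empty blocks are allowed.

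\begin{lemma}\label{lem:split}
\begin{enumerate}
\item If $\I=\RRP(A_{*,\J})$, then $\RRP(A)=\I\cup\RRP(\widehat C)$.
\item If $\J=\CRP(A_{\I,*})$, then $\CRP(A)=\J\cup\CRP(\widehat C)$.
\item If both hypotheses hold, then $\RPM{A}=\RPM{\widehat T}+\RPM{\widehat C}$.
In other words $\RPM{A}$ is $\RPM{T}$ on $\I\times\J$, is $\RPM{C}$ on
$\I^c\times\J^c$, and is zero elsewhere.
\end{enumerate}
\end{lemma}
\begin{proof}
Block multiplication gives
\[
A=(I_m+\widehat X)(\widehat T+\widehat C)(I_n+\widehat Y),
\]
and the outer factors are invertible. A row of $X$ holds the coordinates of a row
of $A_{*,\J}$ in the basis formed by the rows $\I$. If $\I=\RRP(A_{*,\J})$, only
earlier rows occur, so $\widehat X$ is strictly lower triangular. In the same way
the second hypothesis makes $\widehat Y$ strictly upper triangular. All three
claims follow from Lemma~\ref{lem:basic} and its transpose.
\end{proof}

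\section{When an elimination step reveals rank profiles}\label{sec:cond}

An elimination step is performed before its Schur complement is examined. We
therefore fix the step and let the Schur complement vary. We also allow some of
its rows and columns to be known to vanish, as happens when a whole slab has been
eliminated.

Consider a partial decomposition with $k\ge1$ pivots,
\[
A(S)=P_1\begin{bmatrix}L_1&0\\L_2&I_{m-k}\end{bmatrix}
\begin{bmatrix}U_1&U_2\\0&S\end{bmatrix}Q_1,
\]
where $P_1,Q_1$ are permutation matrices and $L_1,U_1$ are invertible triangular
matrices of order $k$. Let $\Pi=P_1\begin{smatrix}I_k&0\\0&0\end{smatrix}Q_1$,
$\I=\RS(\Pi)$ and $\J=\CS(\Pi)$. The rows $\I$ and the columns $\J$ of $A(S)$ do
not depend on $S$; we write them $A_{\I,*}$ and $A_{*,\J}$. Let $E$ consist of the
last $m-k$ columns of $P_1$, and $F$ of the last $n-k$ rows of $Q_1$. Let
$\varepsilon(t)$ be the position of the $1$ in column $t$ of $E$, and
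$\varphi(t)$ its position in row $t$ of $F$.

If $S$ is then decomposed with pivoting matrix $\Pi'$, the resulting decomposition
of $A(S)$ has pivoting matrix $\Pi+E\Pi'F$. Each identity below thus says that
what is revealed for $S$ is also revealed for $A(S)$.

\begin{theorem}\label{th:iff}
Let $\rho\subseteq\{1..m-k\}$ and $\gamma\subseteq\{1..n-k\}$ be non-empty, and let
$\mathcal S$ be the set of matrices $S$ with $\RS(S)\subseteq\rho$ and
$\CS(S)\subseteq\gamma$. Consider the conditions:
\begin{enumerate}[(i)]
\item $\I=\RRP(A_{*,\J})$ and $\varepsilon$ is increasing on $\rho$;
\item $\J=\CRP(A_{\I,*})$ and $\varphi$ is increasing on $\gamma$;
\item $\Pi_{\I,\J}$ is the rank profile matrix of $A_{\I,\J}$.
\end{enumerate}
Then:
\begin{enumerate}[(a)]
\item $\RRP(A(S))=\RS(\Pi+E\RPM{S}F)$ for all $S\in\mathcal S$ if and only if (i)
holds;
\item $\CRP(A(S))=\CS(\Pi+E\RPM{S}F)$ for all $S\in\mathcal S$ if and only if (ii)
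holds;
\item $\RPM{A(S)}=\Pi+E\RPM{S}F$ for all $S\in\mathcal S$ if and only if (i), (ii)
and (iii) hold.
\end{enumerate}
\end{theorem}
\begin{proof}
The block $T=A_{\I,\J}$ is invertible, and $\widehat C=ESF$ in the notation of
Lemma~\ref{lem:split}.

(a) The right-hand side is $\I\cup\varepsilon(\RRP(S))$. If $\I=\RRP(A_{*,\J})$,
then Lemma~\ref{lem:split} and the full row rank of $F$ give
\begin{equation}\label{eq:rrp}
\RRP(A(S))=\I\cup\RRP(ES).
\end{equation}
If $\varepsilon$ is increasing on $\rho$, the non-zero rows of $ES$ are those of $S$
in the same order, so $\RRP(ES)=\varepsilon(\RRP(S))$. This proves sufficiency.

Conversely, $S=0$ gives $\RRP(A(0))=\I$. Now $A(0)=A_{*,\J}\,T^{-1}A_{\I,*}$ and
$T^{-1}A_{\I,*}$ has full row rank. Hence $\RRP(A_{*,\J})=\I$, and~\eqref{eq:rrp}
holds for all $S$. Take $t<t'$ in $\rho$, $u\in\gamma$ and $S=(e_t+e_{t'})e_u^T$.
Then $\RRP(S)=\{t\}$, while $\RRP(ES)=\{\min(\varepsilon(t),\varepsilon(t'))\}$.
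Therefore $\varepsilon(t)<\varepsilon(t')$.

(b) This is the transpose of (a).

(c) Under (i) and (ii), Lemma~\ref{lem:split} gives
$\RPM{A(S)}=\RPM{\widehat T}+\RPM{ESF}$. Both $S$ and $ESF$ are obtained from
$S_{\rho,\gamma}$ by inserting zero rows and columns, so $\RPM{ESF}=E\RPM{S}F$.
The identity in (c) is then equivalent to $\RPM{\widehat T}=\Pi$, which is (iii).
Finally, the identity in (c) implies those in (a) and (b) by taking supports, so
(i) and (ii) are necessary.
\end{proof}

\begin{remark}
In~\cite[Theorem~2]{DPS15} the pivots lie in an $\ell\times p$ leading sub-matrix
$A_1$, and the hypothesis on rows is $\I=\RRP(A_1)$. This implies
$\I=\RRP(A_{*,\J})$: a row $i\le\ell$ outside $\I$ depends on earlier rows within
$A_1$, hence within the columns $\J$, and the rows $i>\ell$ come after all of $\I$.
The two monotonicity clauses of that theorem correspond to $\rho=\{1..m-k\}$ and,
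when $p=n$, to $\rho=\{\ell-k+1..m-k\}$. Columns are treated alike. Its three
conclusions on rank profiles are thus cases of Theorem~\ref{th:iff}.
\end{remark}

\begin{example}
Take $k=1$ and order-preserving permutations. A pivot satisfies (i)--(iii) exactly
when it is the first non-zero entry of its row and of its column. Such entries
correspond to the apparent pairs of persistent homology~\cite{Bau21}. The central
entry of $\begin{smatrix}1&0&1\\0&1&1\\1&1&0\end{smatrix}$ qualifies, although
none of the five search orders of~\cite{DPS15} selects it.
\end{example}

\begin{remark}
Triangularity conditions like those in the proof of Lemma~\ref{lem:split} are
considered for complete decompositions in~\cite[Theorem~3]{DPS15}
and~\cite[Lemma~2]{DKLP20}. For a single matrix they are sufficient but not
necessary, which is why Theorem~\ref{th:iff} quantifies over $S$. Over
$\mathbb{Q}$, eliminating $A=\begin{smatrix}1&1\\1&2\end{smatrix}$ at $(2,2)$ and
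then at $(1,1)$ has pivoting matrix $I_2=\RPM{A}$, yet the first step
violates~(i).
\end{remark}

\section{Ingredients of a structured elimination}\label{sec:tools}

We write $\Cost(\beta,s)$ for a cost in $\sO(\beta^{\omega-1}(s+\beta))$, where
$\beta\ge1$. All algorithms quoted in this section are deterministic and work over
any field.

\paragraph{Displacement structure}
Let $Z$ be the lower shift matrix of the appropriate order: $Ze_j=e_{j+1}$, and
its last column is zero.

\begin{definition}
An \emph{operator} is a \emph{shift}, that is $Z$ or $Z^T$, or a diagonal matrix
with pairwise distinct diagonal entries. For operators $M,N$ of orders $m,n$ and
$A\in\K^{m\times n}$, set
\[
\nabla(A)=MA-AN .
\]
The rank of $\nabla(A)$ is the \emph{displacement rank} of $A$ for $(M,N)$. The pair
$(M,N)$ is \emph{admissible} unless $M$ and $N$ are both diagonal and share a
diagonal entry. For an admissible pair, a \emph{representation of length $\alpha$}
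of $A$ consists of $G\in\K^{m\times\alpha}$ and $H\in\K^{n\times\alpha}$ with
$\nabla(A)=GH^T$, together with the first and last rows and columns of $A$.
\end{definition}

The pairs $(Z,Z)$ and $(Z^T,Z)$ give Toeplitz-like and Hankel-like matrices. One
diagonal operator gives Vandermonde-like matrices, and two give Cauchy-like
matrices. The transpose $A^T$ has displacement $-HG^T$ for $(N^T,M^T)$. If $A$ is
invertible, then
\begin{equation}\label{eq:inv}
NA^{-1}-A^{-1}M=-A^{-1}\nabla(A)A^{-1},
\end{equation}
so $A^{-1}$ has the same displacement rank for $(N,M)$.

\begin{lemma}[{\cite{BJS08,BJMS17}}]\label{lem:mul}
Given a representation of $A$ of length at most $\beta$, one can reduce its length
to $\rank\nabla(A)$, and multiply $A$ or $A^T$ by $\beta$ vectors, at cost
$\Cost(\beta,m+n)$.
\end{lemma}
\begin{proof}
The reduction takes two dense rank-revealing eliminations on matrices with at
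most $\beta$ columns. By~\cite[Theorem~1]{BJMS17}, the products have the stated
cost given a factorization of length $O(\beta)$ of $MA-AN$ or of $A-MAN$, for any
operators $M,N$ that make this linear map of $A$ invertible. This covers
admissible diagonal pairs. If $N=Z$ or $N=Z^T$ we have, respectively,
\begin{equation}\label{eq:stein}
A-MAZ^T=Ae_1e_1^T-G(ZH)^T,\qquad A-MAZ=Ae_ne_n^T-G(Z^TH)^T .
\end{equation}
These maps are invertible because $Z$ is nilpotent. If only $M$ is a shift,
transpose.
\end{proof}

Conversely, a factorization of a left-hand side of~\eqref{eq:stein}, as used
in~\cite{KN26}, yields a representation with one more column. It suffices to
multiply on the right by $Z$ or $Z^T$ and to perform four matrix-vector products.

\paragraph{Sub-matrices}
Let $N$ be an operator of order $n$ and $\J\subseteq\{1..n\}$. Let $N_\J$ be the
shift of the same kind and of order $|\J|$ if $N$ is a shift, and $N_{\J,\J}$ if
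$N$ is diagonal. A sub-matrix or Schur complement on rows $\I$ and columns $\J$ is
always measured with the pair $(M_\I,N_\J)$, which is admissible when $(M,N)$ is.

Let $b(\J)$ be the number of maximal intervals of consecutive integers in $\J$ if
$N$ is a shift, and $b(\J)=0$ if $N$ is diagonal. Then $b(\J^c)\le b(\J)+1$, and
$b(\J)$ does not increase when $\J$ is renumbered by its positions in a larger set.

Let $\Sigma_\J$ be the \emph{selection matrix} with columns $e_j$, $j\in\J$. Its
displacement $N\Sigma_\J-\Sigma_\J N_\J$ is zero for diagonal $N$. For $N=Z$
(resp.\ $Z^T$), the column of this displacement indexed by $j$ is zero unless $j$
ends (resp.\ starts) an interval of $\J$. Hence $\Sigma_\J$ has an explicitly
factored displacement of rank at most $b(\J)$. By transposition, so has
$\Sigma_\J^T$.

\begin{lemma}\label{lem:expr}
Let $A=A_1\cdots A_q$, where $A_t$ is measured with $(N_{t-1},N_t)$ and $A$ with
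$(N_0,N_q)$. Then $\rank\nabla(A)\le\sum_t\rank\nabla(A_t)$. In particular, for
any matrix $B$,
\begin{equation}\label{eq:sub}
\rank\nabla(B_{\I,\J})\le\rank\nabla(B)+b(\I)+b(\J).
\end{equation}
Suppose further that $q=O(1)$, that all dimensions are at most $s$, and that
$(N_0,N_q)$ is admissible. Suppose that each factor either has a representation of
length $O(\beta)$, or is $\Sigma_\J$ or $\Sigma_\J^T$ with $b(\J)=O(\beta)$. Then a
representation of minimal length of $A$, or of a signed sum of $O(1)$ such
products, is computed at cost $\Cost(\beta,s)$.
\end{lemma}
\begin{proof}
Telescoping gives
$\nabla(A)=\sum_tA_1\cdots A_{t-1}\nabla(A_t)A_{t+1}\cdots A_q$, whence the rank
bound. For~\eqref{eq:sub}, write $B_{\I,\J}=\Sigma_\I^TB\Sigma_\J$. A factorization
of $\nabla(A)$ and the extreme rows and columns of $A$ are obtained by applying
the factors or their transposes, one after the other, to $O(\beta)$ vectors. For a
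sum, concatenate the factorizations. Lemma~\ref{lem:mul} bounds the cost of these
products and of the final reduction.
\end{proof}

\paragraph{Polynomial relations}
Let $M$ be an operator of order $s$ and $g_1,\dots,g_\beta\in\K^s$. The
\emph{relations} of $(M,g)$ are the rows $p\in\K[x]^{1\times\beta}$ with
$\sum_lp_l(M)g_l=0$. For $d\in\mathbb{Z}^\beta$ set
$\deg_dp=\max_l(\deg p_l-d_l)$. The module of relations has a basis
$W\in\K[x]^{\beta\times\beta}$ in Popov form for the degree shift $-d$. It is
computed at cost $\Cost(\beta,s)$ by~\cite[Theorem~1.3]{JNSV16}, since $M^T$ is a
Jordan matrix up to a reversal of the coordinates. With $\delta_l=\deg W_{l,l}$,
we use two standard properties of this form~\cite{Kai80,JNSV16}:
\begin{description}
\item[(P1)] Column $l$ of $W$ has degree $\delta_l$, and
$\deg\det W=\sum_l\delta_l$. The vectors $M^tg_l$ with $0\le t<\delta_l$ form a
basis of the span of all $M^tg_l$, $t\ge0$. In particular $\sum_l\delta_l\le s$.
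\item[(P2)] For every polynomial row $\lambda$,
$\deg_d(\lambda W)=\max_l(\deg\lambda_l+\delta_l-d_l)$.
\end{description}
We also use the algorithm of Zhou, Labahn and Storjohann~\cite{ZLS12}. It computes
a basis of the left kernel of a $(\beta+1)\times\beta$ polynomial matrix, whose
rows have non-negative degree bounds summing to $s$, at cost $\Cost(\beta,s)$.

\section{How pivoting preserves the structure}\label{sec:struct}

By~\eqref{eq:sub}, a choice of pivot columns is harmless if it consists of few
intervals. Rank profiles always do. The next lemma is in the spirit of the
description of Toeplitz and Hankel kernels by shift chains, due to Heinig and
Rost~\cite{HR84}.

\begin{lemma}\label{lem:intervals}
If $A$ has displacement rank at most $\alpha$, then $b(\CRP(A))\le\alpha+1$ and
$b(\RRP(A))\le\alpha+1$.
\end{lemma}
\begin{proof}
By transposition it suffices to treat columns, and we may assume that $N$ is a
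shift. For a subspace $V\subseteq\K^n$, let $\Delta(V)$ be the set of positions of
the last non-zero entry of the non-zero vectors of $V$. Then $|\Delta(V)|=\dim V$.
Put
\[
V=\ker A,\qquad V_0=V\cap\ker\nabla(A).
\]
The set $\Delta(V)$ is the complement of $\CRP(A)$. It contains $\Delta(V_0)$, and
$|\Delta(V)\setminus\Delta(V_0)|\le\alpha$. For $c\in V_0$ we have
$ANc=MAc-\nabla(A)c=0$, so $NV_0\subseteq V$.

If $N=Z$, then $j\in\Delta(V_0)$ and $j<n$ imply $j+1\in\Delta(V)$. So every
maximal interval of $\CRP(A)$ that does not start at $1$ is immediately preceded
by an element of $\Delta(V)\setminus\Delta(V_0)$. If $N=Z^T$, then
$j\in\Delta(V_0)$ and $j>1$ imply $j-1\in\Delta(V)$. So every maximal interval that
does not end at $n$ is immediately followed by such an element. In both cases
there are at most $\alpha+1$ intervals.
\end{proof}

Applying this lemma at each level of a recursion would multiply the bound on the
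displacement rank by a constant at each level, and hence by a power of $n$
overall. We avoid this loss by describing every matrix of the recursion directly
in terms of the input.

Let $A$ have rank $r\ge1$, and let $T=A_{\I,\J}$ with $\I=\RRP(A)$ and
$\J=\CRP(A)$. The matrix $T$ is invertible; we number its rows and columns from
$1$ to $r$. For $0\le i\le r$ put
\[
\J_i=\CRP(T_{1..i,*}),\qquad T_i=T_{1..i,\J_i}.
\]
The set $\J_i$ is the column support of the first $i$ rows of $\RPM{T}$. So these
sets are nested, $|\J_i|=i$, and $T_i$ is invertible. For $i<j$ let $S^{i,j}$ be
the Schur complement of $T_i$ in $T_j$. It has rows $i+1..j$ and columns
$\J_j\setminus\J_i$, and $S^{0,r}=T$.

\begin{theorem}\label{th:struct}
Let $A$ have displacement rank at most $\alpha$, and let $0\le i<j\le r$.
\begin{enumerate}[(a)]
\item $S^{i,j}$ is invertible and has displacement rank at most $9\alpha+13$.
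\item For $i<h<j$, the first $h-i$ rows of $S^{i,j}$ have column rank profile
$\J_h\setminus\J_i$. The block on these rows and columns is $S^{i,h}$, and its
Schur complement in $S^{i,j}$ is $S^{h,j}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:intervals} and~\eqref{eq:sub}, $T$ has displacement rank at
most $a=3\alpha+2$. Every $T_{1..t,*}$ then has displacement rank at most $a+1$, so
$b(\J_t)\le a+2$ for all $t$. Hence $T_j$ has displacement rank at most $2a+3$, and
by~\eqref{eq:inv} so has $T_j^{-1}$.

Since $T_i$ and $T_j$ are invertible, so is $S^{i,j}$. Its inverse is the
sub-matrix of $T_j^{-1}$ on the rows indexed by $\J_j\setminus\J_i$ and the columns
$i+1..j$. Inside $\J_j$, the first set is the complement of $\J_i$, so it has
$b\le a+3$. The second has $b\le1$. By~\eqref{eq:sub} and~\eqref{eq:inv}, the
displacement rank of $S^{i,j}$ is at most $(2a+3)+(a+3)+1=9\alpha+13$.

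(b) Deleting columns outside the column rank profile does not change which
columns form it. So $B=T_{1..h,\J_j}$ has column rank profile $\J_h$, and its first
$i$ rows have column rank profile $\J_i$. The Schur complement of $T_i$ in $B$
consists of the first $h-i$ rows of $S^{i,j}$. By Lemma~\ref{lem:split}(2), its
column rank profile is $\J_h\setminus\J_i$. Restricting it to these columns gives
the Schur complement of $T_i$ in $T_h$, which is $S^{i,h}$. The last claim is the
quotient formula for Schur complements: eliminating $T_i$ and then $S^{i,h}$ from
$T_j$ amounts to eliminating $T_h$.
\end{proof}

\section{Superfast algorithms for rank profiles}\label{sec:algo}

The slab recursive eliminations of~\cite{DPS15} carry all remaining columns down
to each single row, and the tile recursive ones make four calls in half the
size. Neither is sub-quadratic, even with compact storage. Here we first locate
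the pivot columns of the upper half, without pairing them with rows.
Lemma~\ref{lem:split} then leaves only two square problems of half the size. We
therefore begin with a separate algorithm for one rank profile.

\subsection{The row and column rank profiles}

For a subspace $V\subseteq\K^s$, let $\lead(V)$ be the set of positions of the
first non-zero entry of the non-zero vectors of $V$. The column echelon form shows
that $\RRP(A)=\lead(V)$ when $V$ is the column space of $A$. We will write this
space as a \emph{chain space}
\[
V(M,g,d)=\Bigl\{\,\sum_{l=1}^\beta p_l(M)g_l\ :\ \deg_dp<0\Bigr\}
=\operatorname{span}\{M^tg_l: 0\le t<d_l\},
\]
where an entry $d_l\le0$ contributes nothing.

The first step finds a basis of $\K^n$ along which the displacement vanishes. Such
bases go back to the canonical forms of linear control
theory~\cite[Chapter~6]{Kai80}. Our way of computing one, a Popov basis followed
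by a kernel basis, is close to the first two steps of~\cite{KN26}.

\begin{lemma}\label{lem:chains}
Let $N$ be an operator of order $n$ and $H\in\K^{n\times\beta}$. At cost
$\Cost(\beta,n)$ one can compute $c_1,\dots,c_{\beta+1}\in\K^n$ and integers
$\delta_l\ge0$ such that the vectors $N^tc_l$, $0\le t<\delta_l$, form a basis of
$\K^n$, and
\[
H^TN^tc_l=0\qquad\text{for }0\le t<\delta_l-1 .
\]
\end{lemma}
\begin{proof}
Reversing the coordinates if needed, assume that $N=Z$ or
$N=\operatorname{diag}(y_1,\dots,y_n)$. Let $\chi$ be its characteristic polynomial.
Prepend to $H$ a first column $h_1$, equal to $e_n$ in the first case and to
$(1,\dots,1)^T$ in the second. For $c\in\K^n$, consider the vector of strictly
proper rational functions
\[
\Phi(c)=H^T(xI_n-N)^{-1}c .
\]
Its first entry is $f_c/\chi$ with $\deg f_c<n$. Here $f_c=\sum_j(e_j^Tc)x^{j-1}$ in
the first case, and $f_c(y_j)=(e_j^Tc)\chi'(y_j)$ in the second. So $\Phi$ is
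injective, and $c$ is recovered from $f_c$ in $\sO(n)$ operations.

Let $W$ be the Popov basis, for $d=0$, of the relations of $N^T$ and the columns
$h_l$ of $H$. Let $\delta_l$ be its diagonal degrees. The iterates of $h_1$ under
$N^T$ span $\K^n$, so $\sum_l\delta_l=n$ by (P1). By (P2), row $l$ of $W$ has degree
$\delta_l$.

A relation $p$ satisfies $\sum_lh_l^Tp_l(N)=0$, and each
$(p_l(x)I_n-p_l(N))(xI_n-N)^{-1}$ is a polynomial matrix. Hence $W\Phi(c)$ is a
vector of polynomials. Its $l$-th entry has degree less than $\delta_l$, because
$\Phi(c)$ is strictly proper. The vectors obeying these degree bounds form a space
of dimension $n$, so the injective map $c\mapsto W\Phi(c)$ is onto this space.

Let $c_{l,t}$ be the preimage of $x^te_l$, for $0\le t<\delta_l$. These vectors form
a basis of $\K^n$. For $t<\delta_l-1$,
\[
\Phi(c_{l,t+1})=x\,\Phi(c_{l,t})=H^Tc_{l,t}+\Phi(Nc_{l,t}).
\]
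Comparing polynomial parts gives $H^Tc_{l,t}=0$, and then $c_{l,t+1}=Nc_{l,t}$. So
$c_l=c_{l,0}$ has the required properties. We set $c_l=0$ if $\delta_l=0$.

It remains to compute the $c_l$. For $\delta_l>0$, the polynomial $f_{c_l}$ is the
$l$-th entry of the row $u=\chi e_1^TW^{-1}$. This row is polynomial because
$\chi e_1^T$ is a relation, and it has degree at most $n$ by Cramer's rule and (P1).
Delete the first column of $W$. The left kernel of the remaining
$(\beta+1)\times\beta$ matrix has rank one and contains $u$. We compute a basis $v$
of it by~\cite{ZLS12}, at cost $\Cost(\beta,n)$. Then $u$ is a polynomial multiple
of $v$, so $\deg v\le n$. Since $uW_{*,1}=\chi$, we get
$u=\bigl(\chi/(vW_{*,1})\bigr)v$. This formula and the recovery of the $c_l$ take
$\sO(\beta n)$ operations.
\end{proof}

The second step follows the divide and conquer scheme of approximant basis
algorithms~\cite{BL94,JNSV16}, and reads the profile at its leaves.

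\begin{lemma}\label{lem:lead}
Let $M$ be $Z$ or a diagonal operator, of order $s$. Given
$g_1,\dots,g_\beta\in\K^s$ and $d\in\mathbb{Z}^\beta$, one can compute
$\lead(V(M,g,d))$ at cost $\Cost(\beta,s)$.
\end{lemma}
\begin{proof}
Write $V=V(M,g,d)$. If $W$ is a Popov basis of relations for the shift $-d$, with
diagonal degrees $\delta$, then by (P2)
\begin{equation}\label{eq:bounded}
\deg_d(\lambda W)<0\iff \deg\lambda_l<d_l-\delta_l\ \text{ for all }l .
\end{equation}

Suppose first that $s\le\beta$, and compute $W$ for $(M,g)$. By~\eqref{eq:bounded},
\[
\dim V=\sum_l\max(d_l,0)-\sum_l\max(d_l-\delta_l,0).
\]
This is the number of vectors $M^tg_l$ with $0\le t<\min(d_l,\delta_l)$. These lie
in $V$ and are independent by (P1), so they form a basis of $V$. We list them and
find $\lead(V)$ by a dense elimination. The cost is $\sO(\beta^\omega)$.

Now let $s>\beta$ and $h=\lfloor s/2\rfloor$. Write
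$M=\begin{smatrix}M'&0\\ *&M''\end{smatrix}$ with $M'$ of order $h$. Both diagonal
blocks are operators of the same kind as $M$. Let $g'_l$ consist of the first $h$
entries of $g_l$. The projection of $V$ on the first $h$ coordinates is
$V(M',g',d)$. A recursive call on it gives $\lead(V)\cap\{1..h\}$.

Compute $W$ and $\delta$ for $(M',g')$. The first $h$ entries of
$\sum_lW_{k,l}(M)g_l$ vanish; let $g''_k$ consist of the other entries. A vector
$\sum_lp_l(M)g_l$ starts with $h$ zeros exactly when $p=\lambda W$ for some
$\lambda$, and its remaining entries are then $\sum_k\lambda_k(M'')g''_k$.
By~\eqref{eq:bounded}, the vectors of $V$ that start with $h$ zeros therefore form
$\{0\}\times V(M'',g'',d-\delta)$. A second recursive call gives the rest of
$\lead(V)$.

To obtain the $g''_k$, consider the matrix $B$ with columns
$g_l,Mg_l,\dots,M^{\delta_l}g_l$, for $l=1,\dots,\beta$ in turn. It has at most
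$h+\beta$ columns. By (P1), we need its product with $\beta$ vectors, which hold
the coefficients of the rows of $W$. The matrix $MB-BZ$ is zero outside the last
column of each of the $\beta$ groups. Any single vector $M^tg_l$ with $t\le s+1$
costs $\sO(s)$, by shifting or powering, and any row of $B$ costs $O(s)$. So a
representation of $B$ of length $\beta$ costs $\sO(\beta s)$, and
Lemma~\ref{lem:mul} gives the product.

A call with $s>\beta$ thus spends $\sO(\beta^{\omega-1}s)$ operations besides its
two recursive calls. There are $O(\log s)$ levels and $O(1+s/\beta)$ leaves, which
gives the bound.
\end{proof}

\begin{theorem}\label{th:profile}
Given a representation of length at most $\beta$ of $A\in\K^{m\times n}$, one can
compute $\RRP(A)$ and $\CRP(A)$ deterministically at cost $\Cost(\beta,m+n)$.
\end{theorem}
\begin{proof}
By transposition it suffices to compute $\RRP(A)$. Apply Lemma~\ref{lem:chains} to
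$N$ and $\begin{bmatrix}H&A^Te_1\end{bmatrix}$, and compute the vectors $Ac_l$ by
Lemma~\ref{lem:mul}. The vectors $v_{l,t}=AN^tc_l$, $0\le t<\delta_l$, span the
column space of $A$. Since $AN=MA-GH^T$, we have
\[
v_{l,t+1}=Mv_{l,t}\quad\text{and}\quad e_1^Tv_{l,t}=0
\qquad\text{for }t<\delta_l-1 .
\]
If $M$ is $Z$ or diagonal, the column space is thus $V(M,g,\delta)$ with
$g_l=Ac_l$.

If $M=Z^T$, then $ZZ^T=I_m-e_1e_1^T$ gives $v_{l,t}=Zv_{l,t+1}$. Reading each chain
backwards, the column space is $V(Z,g,\delta)$ with $g_l=(Z^T)^{\delta_l-1}Ac_l$,
where $g_l=0$ if $\delta_l=0$. In both cases Lemma~\ref{lem:lead} concludes.
\end{proof}

\subsection{The rank profile matrix}

Algorithm~\ref{alg:rpm} treats an invertible matrix. It has the shape of the
recursive inversion of~\cite{Morf80,BA80}, except that the pivot block is chosen
by Theorem~\ref{th:profile}. It uses the block inversion formula
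\begin{equation}\label{eq:blockinv}
S^{-1}=\Sigma_{\J}S_{11}^{-1}\Sigma_{\I}^T+
\bigl(\Sigma_{\J^c}-\Sigma_{\J}S_{11}^{-1}S_{12}\bigr)\,C^{-1}
\bigl(\Sigma_{\I^c}^T-S_{21}S_{11}^{-1}\Sigma_{\I}^T\bigr),
\end{equation}
where $S_{11}=S_{\I,\J}$, $S_{12}=S_{\I,\J^c}$, $S_{21}=S_{\I^c,\J}$ and
$C=S_{\I^c,\J^c}-S_{21}S_{11}^{-1}S_{12}$.

\begin{algorithm}[htbp]
\caption{$\textsc{RPM}(S)$, with threshold $\alpha\ge1$}\label{alg:rpm}
\begin{algorithmic}[1]
\Require a representation of minimal length of an invertible $s\times s$ matrix $S$
\Ensure $\RPM{S}$, and a representation of minimal length of $S^{-1}$
\If{$s\le\alpha$}
  \State Expand $S$ and compute $S=LU\RPM{S}$ by dense elimination
  \State \textbf{return} $\RPM{S}$ and a minimal representation of $S^{-1}$
\EndIf
\State $\I\gets\{1..\lfloor s/2\rfloor\}$;\quad $\J\gets\CRP(S_{\I,*})$
  \Comment{Theorem~\ref{th:profile}}
\State Compute a minimal representation of $S_{11}$
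  \Comment{Lemma~\ref{lem:expr}}
\State $(R_1,S_{11}^{-1})\gets\textsc{RPM}(S_{11})$
\State Compute a minimal representation of $C$
  \Comment{Lemma~\ref{lem:expr}}
\State $(R_2,C^{-1})\gets\textsc{RPM}(C)$
\State Compute a minimal representation of $S^{-1}$ by~\eqref{eq:blockinv}
  \Comment{Lemma~\ref{lem:expr}}
\State \textbf{return}
  $\Sigma_{\I}R_1\Sigma_{\J}^T+\Sigma_{\I^c}R_2\Sigma_{\J^c}^T$ and $S^{-1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\K$ be any field. Given a representation of length $\alpha$ of
$A\in\K^{m\times n}$, with $1\le\alpha\le\min(m,n)$, one can compute the positions
of the non-zero entries of $\RPM{A}$ deterministically in
\[
\sO\bigl(\alpha^{\omega-1}(m+n)\bigr)
\]
operations in $\K$. No assumption is made on the rank or the minors of $A$.
\end{theorem}
\begin{proof}
Compute $\I=\RRP(A)$ and $\J=\CRP(A)$ by Theorem~\ref{th:profile}. If they are
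empty, then $\RPM{A}=0$. Otherwise Lemmas~\ref{lem:intervals} and~\ref{lem:expr}
give a minimal representation of $T=A_{\I,\J}$ within the bound. The matrix
$A_{*,\J}$ has the same column space as $A$, hence the same row rank profile $\I$.
Likewise $\CRP(A_{\I,*})=\J$. The Schur complement of $T$ is zero, so
Lemma~\ref{lem:split} gives $\RPM{A}=\Sigma_\I\RPM{T}\Sigma_\J^T$. We now run
Algorithm~\ref{alg:rpm} on $T$.

\emph{Correctness.} In the base case, the elimination with lexicographic search
and column rotations gives $S=LU\RPM{S}$ by~\cite[Corollary~2]{DPS15}. In any other
call, $S_{\I,*}$ has full row rank, so $S_{11}$ and then $C$ are invertible. The
rows $\I$ come first in $S_{*,\J}$ and form a basis of its row space, so
$\I=\RRP(S_{*,\J})$. Also $\J=\CRP(S_{\I,*})$ by construction. By induction and
Lemma~\ref{lem:split}(3), the returned matrix is $\RPM{S}$.

\emph{Lengths.} By Theorem~\ref{th:struct}(b) and induction, the input of every call
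is one of the matrices $S^{i,j}$. By Theorem~\ref{th:struct}(a) and~\eqref{eq:inv},
all input and output representations, being minimal, have length at most
$9\alpha+13$. Within a call, $S_{\I,*}$ has displacement rank at most $9\alpha+14$.
So $b(\J)$ and $b(\J^c)$ are $O(\alpha)$ by Lemma~\ref{lem:intervals}, and
$b(\I),b(\I^c)\le1$. None of the constants depends on the depth of the call.

\emph{Cost.} Each of $S_{\I,*}$, $S_{11}$, $C$ and $S^{-1}$ is a signed sum of $O(1)$
products of $O(1)$ factors. The factors are $S$, inverses already computed, and the
selection matrices of $\I,\I^c,\J,\J^c$ or their transposes. By
Lemma~\ref{lem:expr} and Theorem~\ref{th:profile}, a call with $s>\alpha$ spends
$\sO(\alpha^{\omega-1}s)$ operations outside its two recursive calls. The sizes on
one level sum to at most $r$, and there are $O(\log r)$ levels. There are
$O(1+r/\alpha)$ leaves. Each is expanded by Lemma~\ref{lem:mul} and treated by slab
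recursive elimination~\cite{JPS13,DPS15}, in $\sO(\alpha^\omega)$ operations. The
total for Algorithm~\ref{alg:rpm} is $\sO(\alpha^{\omega-1}(r+\alpha))$.
\end{proof}

The result also applies to a matrix given by its entries. In the bound
$O(mnr^{\omega-2})$, it replaces the rank by the displacement rank.

\begin{corollary}
Let $A\in\K^{m\times n}$ have rank $r\ge1$ and be given by its entries. Fix any
admissible pair and let $\alpha=\max(1,\rank\nabla(A))$. Then $\alpha\le2r$, and
$\RPM{A}$ can be computed deterministically in
$O(mn\alpha^{\omega-2})+\sO(\alpha^{\omega-1}(m+n))$ operations.
\end{corollary}
\begin{proof}
Both $MA$ and $AN$ have rank at most $r$. Form $\nabla(A)$ in $O(mn)$ operations,
factor it by a rank-sensitive elimination~\cite{JPS13} in $O(mn\alpha^{\omega-2})$
operations, and apply Theorem~\ref{th:main}.
\end{proof}

\section{Triangularizations and further structures}\label{sec:tri}

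\subsection{PLUQ decomposition}

The factors $L$ and $U$ are too large to be written out within our bound, but the
recursion tree of Algorithm~\ref{alg:rpm} describes them compactly.

\begin{theorem}\label{th:pluq}
Within the bound of Theorem~\ref{th:main} one obtains a decomposition $A=PLUQ$ that
reveals $\RPM{A}$, with $L$ unit lower triangular and the pivots sorted by row.
The permutations $P,Q$ and the diagonal of $U$ are explicit. Each of $L$, $U$,
$L^T$ and $U^T$ can be multiplied by $\alpha$ vectors within the same bound.
\end{theorem}
\begin{proof}
Keep all the representations computed by the algorithm. We define a decomposition
$S=LU\RPM{S}$ for each call; it is explicit at the leaves. At another node, let
$S_{11}=L_1U_1R_1$ and $C=L_2U_2R_2$. With $X=S_{21}S_{11}^{-1}$ and
$Y=S_{11}^{-1}S_{12}$, block multiplication gives
\[
S=\underbrace{\begin{bmatrix}I&0\\X&I\end{bmatrix}
\begin{bmatrix}L_1&0\\0&L_2\end{bmatrix}}_{L}\
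\underbrace{\begin{bmatrix}U_1&0\\0&U_2\end{bmatrix}
\begin{bmatrix}I&R_1YR_2^T\\0&I\end{bmatrix}}_{U}\
\underbrace{\begin{bmatrix}R_1\Sigma_{\J}^T\\R_2\Sigma_{\J^c}^T\end{bmatrix}}_{\RPM{S}} .
\]
The diagonal of $U$ is the concatenation of the diagonals found at the leaves.
Applying $L$, $U$ or a transpose to $\alpha$ vectors takes one such application in
each child and two products by Lemma~\ref{lem:mul}. The cost sums over the tree as
in Theorem~\ref{th:main}.

At the root we get $T=L_TU_T\RPM{T}$. Now let $\I,\J$ be the rank profiles of $A$,
and put $X=A_{\I^c,\J}T^{-1}$ and $Y=T^{-1}A_{\I,\J^c}$. Then $A=PLUQ$ with
\[
P=\begin{bmatrix}\Sigma_\I&\Sigma_{\I^c}\end{bmatrix},\quad
L=\begin{bmatrix}I_r\\X\end{bmatrix}L_T,\quad
U=U_T\begin{bmatrix}I_r&\RPM{T}Y\end{bmatrix},\quad
Q=\begin{bmatrix}\RPM{T}\Sigma_\J^T\\\Sigma_{\J^c}^T\end{bmatrix}.
\]
The pivoting matrix is $\Sigma_\I\RPM{T}\Sigma_\J^T=\RPM{A}$, and Lemma~\ref{lem:mul}
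again covers the products by $X$, $Y$ and their transposes.
\end{proof}

\begin{corollary}
All leading principal minors of $A$ are computed within the bound of
Theorem~\ref{th:main}, even when some of them vanish.
\end{corollary}
\begin{proof}
The minor of order $k$ is non-zero exactly when $R=(\RPM{A})_{1..k,1..k}$ is a
permutation matrix. The first $k$ pivots of Theorem~\ref{th:pluq} are then those of
$R$, so $A_{1..k,1..k}=L_{1..k,1..k}U_{1..k,1..k}R$. The minor is
$\det(R)\,U_{1,1}\cdots U_{k,k}$. Each such $R$ extends the previous one by a diagonal
block, so all the signs are found in linear time.
\end{proof}

\subsection{Tridiagonal operators}

Triangular changes of basis preserve $\RPM{A}$, and they bring further structures
within reach. The next corollary covers Toeplitz-plus-Hankel matrices, for which
$M$ and $N$ are $Z+Z^T$.

\begin{corollary}
Let $M$ and $N$ be tridiagonal, with no zero entry on their sub- and
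super-diagonals. Let $MA-AN=GH^T$, where $G$ and $H$ have $\alpha$ columns and
$1\le\alpha\le\min(m,n)$. From $M,N,G,H$ and $Ae_1$, one can compute $\RPM{A}$
deterministically in $\sO(\alpha^{\omega-1}(m+n))$ operations.
\end{corollary}
\begin{proof}
Let $\Lambda$ have rows $e_1^TM^t$ for $0\le t<m+n$, and let $\Gamma$ have columns
$N^te_1$ for $0\le t<n$. The first $m$ rows of $\Lambda$ form an invertible lower
triangular matrix, and $\Gamma$ is invertible upper triangular. So the first $m$
rows of $B=\Lambda A\Gamma$ have rank profile matrix $\RPM{A}$. With $G'=\Lambda G$
and $H'=\Gamma^TH$ we have $B_{i+1,j}-B_{i,j+1}=(G'H'^T)_{i,j}$.

Define the $(m+n)\times n$ matrix $B'$ by
\[
B'-Z^TB'Z^T=\Lambda Ae_1e_1^T-G'(ZH')^T .
\]
It has the same first column as $B$ and satisfies the same recurrence. By
induction on $j$, $B'_{i,j}=B_{i,j}$ whenever $i+j\le m+n+1$, and in particular on
the first $m$ rows. The matrix $Z^TB'-B'Z$ agrees with $G'H'^T$ outside its last
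column. The extreme rows and columns of $B'$ follow from its defining equation
by~\cite[Theorem~1]{BJMS17}. We thus get a representation of $B'$ of length at most
$\alpha+1$. After reduction, Theorem~\ref{th:main} gives $\RPM{B'}$, whose first $m$
rows form $\RPM{A}$.

It remains to compute $G'$, $H'$ and $\Lambda Ae_1$. For a vector $v$, the entries of
$\Lambda v$ are the first coefficients of the series $e_1^T(I_m-xM)^{-1}v$. By
Cramer's rule this series is $\nu_1/\theta_1$, where $\theta_{m+1}=1$,
$\theta_{m+2}=\nu_{m+1}=0$ and
\begin{align*}
\theta_j&=(1-xM_{j,j})\theta_{j+1}-x^2M_{j,j+1}M_{j+1,j}\theta_{j+2},\\
\nu_j&=v_j\theta_{j+1}+xM_{j,j+1}\nu_{j+1},
\end{align*}
entries outside $M$ being zero. This is a product of $m$ polynomial matrices of
size $3\times3$ and degree at most $2$. A product tree and a series division give
$\Lambda v$ in $\sO(m+n)$ operations. Products by $\Gamma^T$ are done in the same way
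with $N^T$, and only $2\alpha+1$ vectors are needed.
\end{proof}

\end{document}
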